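# Stateless Differential Privacy under Continual Observation: Streaming Selection without a Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) continual release by algorithms that compute each answer from the round number, the current histogram and a fixed secret seed. When an event may contain any number of $d$ items, known algorithms reach the optimal error rate $T^{1/3}$ over $T$ rounds only by remembering an earlier answer. We show that this memory is almost unnecessary. Every $\epsilon_0$-DP one-shot histogram algorithm with finite range can be run statelessly at all rounds, with each output probability preserved up to a factor of two. The total privacy loss is about $\sqrt{T\epsilon_0^3\log d}+\epsilon_0$, where composition gives $\sqrt{T\epsilon_0^2}$. We also give an efficient stateless top-$k$ algorithm, for known or unknown domains, with error about $(kT/\epsilon^2)^{1/3}\log d$. Matching lower bounds show that the price of statelessness for selection is a factor of $(\log d)^{1/3}$, up to factors polylogarithmic in $T/\delta$. For queries whose sensitivity is bounded only with respect to single items, we show that stateless algorithms can need error about $\sqrt T$.

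## 1 Introduction

Consider a dashboard that shows the most purchased products of a retailer. Each refresh is served by one of many machines, which obtains the current counts from a database and adds noise. The machine cannot replay the purchases and does not know what other machines have displayed. Cardoso and Rogers [2] raised the problem of achieving DP under continual observation [3, 6] on such platforms. In this work we determine how accurate the dashboard can be.

Let $\mathcal U$ be a set of $d$ items, let $\omega_1,\dots,\omega_T\subseteq\mathcal U$ be a stream of events, and let $h_t$ be the histogram after $t$ events. We call an algorithm *stateless* if its answer at round $t$ depends only on $t$, $h_t$ and a seed. As observed in [2], the Binary Mechanism is stateless because its noise can be regenerated from the seed. This gives accurate histograms when events are small (restricted $\ell_0$-sensitivity).

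For events of arbitrary size (unrestricted $\ell_0$-sensitivity), the Binary Mechanism has error about $\sqrt d$, and an independent one-shot release at every round has error about $\sqrt T$. To our knowledge, nothing better was known without state. The algorithm `sparseGumb` of [2] stores its current selection and a switch counter, and the meta algorithm of [2] reads old substreams. A practical algorithm for unrestricted sensitivity over an unknown domain was left open there.

Jain, Raskhodnikova, Sivakumar and Smith [9] proved that, for large $d$, the best error for selecting the top item or estimating its count grows as $T^{1/3}$. Their upper bound recomputes the answer periodically and repeats it in between. They remark that their algorithms can be implemented in the model of [2], but the repeated answer, or the old histogram behind it, must be stored. Recent algorithms with relative error [15] also hold an answer between updates. Table 1 shows what happens when nothing can be held.

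| Task | Periodic recomputation | Stateless, previously | Stateless, this work (tight) |
|---|---|---|---|
| Top-$k$, arbitrary events | $(kT/\epsilon^2)^{1/3}\log^{2/3}d$ | $\sqrt{kT}\log(d)/\epsilon$ | $(kT/\epsilon^2)^{1/3}\log d$ |
| Sensitivity-1 queries, arbitrary events | $(T/\epsilon^2)^{1/3}$ | $\sqrt T/\epsilon$ | $\min\{(T\log(d)/\epsilon^2)^{1/3},\sqrt T/\epsilon\}$ |
| Sensitivity-1 queries, one item per event | $(T/\epsilon^2)^{1/3}$ | $\sqrt T/\epsilon$ | $\sqrt T/\epsilon$ |

*Table 1: Worst-case error under $(\epsilon,\delta)$-DP for $d\ge kT^7$ and $\delta\le 1/(100T)$. Entries are capped at $T$ and omit factors polylogarithmic in $T/\delta$. No factor depending on $d$ is omitted.*

Dwork, Naor and Vadhan [7] showed that state is needed to answer very many counting queries on a fixed dataset. Closer to our setting are the private *retroactive* algorithms of Kaplan et al. [11], whose future answers must be distributed as if deleted records had never arrived. Their generic compilers give an approximate guarantee for single answers, or an exact guarantee for sliding windows. Cohen et al. [4] found a query with polylogarithmic private error for which retroactivity forces error $\Omega(T^{1/18})$. Retroactive algorithms may use arrival times, so on insertion-only streams they face no restriction. Our upper bounds extend to deletions and give exact retroactivity. Our lower bounds concern the narrower stateless class and use only insertions.

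Our algorithms reuse Gumbel perturbations over blocks of rounds, an idea familiar from lazy online learning [10]. Reuse alone is not private, since the round at which the winner changes reveals information. We hide this with a little Gaussian tree noise and show that only the few labels near the top incur privacy loss. This argument needs the influence of one event on the scores to vary slowly in time. We arrange that for an arbitrary one-shot algorithm by smoothing its log-probabilities, using an insertion argument of Kryštof [13].

Our contributions are as follows. The main one is a stateless meta algorithm for all pure DP histogram algorithms (Theorem 2). Next, we give an efficient top-$k$ algorithm that covers the setting left open in [2] (Theorem 3). Finally, we prove that each row of Table 1 is tight (Theorems 4–6).

## 2 Preliminaries

Write $h_t=\sum_{s\le t}\mathbf 1_{\omega_s}\in\mathcal H:=\{0,\dots,T\}^{\mathcal U}$. Two streams are *neighbors* if one is obtained from the other by replacing a single event with $\emptyset$. Distributions $P,Q$ are $(\epsilon,\delta)$-*close* if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all $S$. A continual algorithm is $(\epsilon,\delta)$-DP if its full output sequences on any two fixed neighboring streams are $(\epsilon,\delta)$-close.

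Throughout, $T\ge3$, $d\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/3$. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides only powers of $\log(T/\delta)$.

**Definition 2.1.** An algorithm is *stateless* if its output at round $t$ is $F(t,h_t,\mathsf{seed})$, where $F$ is a fixed function and the secret seed is drawn once, independently of the stream.

We treat the seed as a table of independent random variables. Replacing it with a pseudorandom function gives the corresponding computational guarantee.

A one-shot algorithm $M$ on $\mathcal H$ is $\epsilon_0$-DP if $M(h)$ and $M(h+\mathbf 1_\omega)$ are $(\epsilon_0,0)$-close for every $\omega\subseteq\mathcal U$ with $h,h+\mathbf 1_\omega\in\mathcal H$. A query $f:\mathcal H\to\mathbb R$ has *sensitivity 1* if it changes by at most 1 on all such pairs. Section 7 restricts this definition to $|\omega|\le1$.

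An algorithm is $\alpha$-*accurate* for $f$ if, for each stream and each round, its answer is within $\alpha$ of $f(h_t)$ with probability at least $2/3$. A top-$k$ algorithm outputs at most $k$ items. It is $\alpha$-accurate if, with the same quantifiers, it returns $k$ items whose counts are at least the $k$th largest count minus $\alpha$. Our upper bounds will hold at all rounds simultaneously.

We use the Rényi divergence $D_a$, which is additive over independent components, and two standard facts.

**Lemma 2.1** (Mironov [17]). *If $a>1$ and $D_a(P\|Q),D_a(Q\|P)\le a\rho$, then $P$ and $Q$ are $\big(a\rho+\frac{\log(1/\delta)}{a-1},\delta\big)$-close.*

**Lemma 2.2.** *Suppose $P,Q$ are $(\epsilon,\delta/2)$-close, and $P',Q'$ are within total variation distance $\delta/8$ of $P,Q$ respectively. Then $P',Q'$ are $(\epsilon,\delta)$-close.*

The second follows from the definition, since $1+e^\epsilon<4$.

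A standard Gumbel variable has $\Pr[G\le x]=\exp(-e^{-x})$. Adding independent Gumbel variables to scores $s(y)$ and taking the maximizer selects $y$ with probability proportional to $e^{s(y)}$. This is the usual implementation of the Exponential Mechanism [5, 16].

## 3 Tree Gumbel Mechanism: Selection with Shared Noise

Both of our algorithms use the same noise. Fix a finite label set $\mathcal Y$ and a block length $B=2^L\le T$, and divide the rounds into blocks of length $B$. In the analysis we complete the last block by repeating the final scores. Each block carries a binary tree of dyadic intervals, and $I_j(t)$ denotes the interval at depth $j\in\{0,\dots,L\}$ containing $t$.

For each label $y$, the seed holds a standard Gumbel variable $G_I(y)$ for each block $I$ and a standard Gaussian $\xi_I(y)$ for each tree interval $I$, all independent. Define

$$N_t(y)=G_{I_0(t)}(y)+Z_t(y),\qquad Z_t(y)=\sum_{j=0}^Lw_j\,\xi_{I_j(t)}(y),\qquad w_j=\frac1{2(j+1)^2}.$$

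The variance of $Z_t(y)$ is $\nu=\sum_jw_j^2<0.28$.

> **Algorithm 1** `TreeGumb`$^k$; return the top $k$ labels at round $t$
>
> **Input:** round $t$, scores $s_t(y)$ for $y\in\mathcal Y$, block length $B$, seed.
> 1. Set $W_t(y)=s_t(y)+N_t(y)$ for each $y$.
> 2. Return the $k$ labels with largest $W_t(y)$, together with these values.

**Definition 3.1.** For $0<\kappa\le1$, score sequences $s,s'$ are $\kappa$-*compatible* if, with $\Delta=s'-s$:

1. for each $y$, the score $s_t(y)$ varies by at most 1 within each block;
2. $|\Delta_t(y)|\le\kappa$ for all $t,y$;
3. whenever $t-1$ and $t$ share a block, $\max_y|\Delta_t(y)-\Delta_{t-1}(y)|\le\kappa/B$, except for at most two rounds $t$.

**Theorem 1.** *The output sequences of* `TreeGumb`$^k$ *on $\kappa$-compatible scores are $(\epsilon,\delta)$-close whenever*

$$C\kappa^2\big(k+\log(T/\delta)\big)\big(T/B+\log^5T\big)\log(1/\delta)\le\epsilon^2 .$$

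Thus we pay once per block, and the number of labels plays no role. We begin with the properties of the noise. Fix a label and a block, and let $\|Z\|$ be the maximum of $|Z_t|$ over the block.

**Lemma 3.1.**

*(a) $\mathbb E e^{2\|Z\|}\le C$, and $\Pr[|N_t|>x]\le4e^{-x}$.*

*(b) Suppose $|\Delta_t|\le\kappa$ on the block, and all but $J$ increments of $\Delta$ are at most $\kappa/B$ in absolute value. Then there is a vector $c$ with $\Delta_t=\sum_jw_jc_{I_j(t)}$ and $\|c\|_2^2\le C\kappa^2(1+J\log^5T)$.*

*Proof.* We have $\mathbb E\|Z\|\le\sum_jw_j\sqrt{2\log 2^{j+1}}=O(1)$. Since $\|Z\|$ is a $\sqrt\nu$-Lipschitz function of $\xi$, Gaussian concentration gives $\mathbb Ee^{2\|Z\|}\le\exp(2\mathbb E\|Z\|+2\nu)$. Also $\Pr[G>x]\le e^{-x}$ and $\mathbb Ee^{-G}=1$, so each tail of $N_t$ is at most $e^{\nu/2-x}\le 2e^{-x}$.

For (b), let $w_0c_I=\Delta_{\min I}$ at the root. For an interval $I$ at depth $j\ge1$ with parent $I'$, let $w_jc_I=\Delta_{\min I}-\Delta_{\min I'}$. These terms telescope to $\Delta_t$. They vanish at left children. At the $2^{j-1}$ right children of depth $j$, they are sums of $B2^{-j}$ increments over disjoint ranges. All but $J$ of these sums are at most $\kappa2^{-j}$ in absolute value, and the others are at most $2\kappa$. Therefore

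$$\|c\|_2^2\le4\kappa^2+4\kappa^2\sum_{j=1}^L(j+1)^4\,(2^{-j}+4J).\qquad\square$$

Given a threshold $\theta\in[-\infty,\infty)$, the *censored path* of a label in a block is the whole sequence $(W_t)$ if $\max_tW_t>\theta$, and is $\bot$ otherwise. Let $m$ be the label's score under $s$ at the first round of the block, and set

$$p=\min\{1,e^{m-\theta}\}.$$

Both $s_t$ and $s'_t$ stay within 2 of $m$ in the block. The next lemma shows that censoring multiplies the privacy cost by $O(p)$.

**Lemma 3.2.** *Let $P,Q$ be the laws of the censored path under $s'$ and $s$, in either order. Let $v=\|c\|_2^2$, with $c$ from Lemma 3.1(b). If $a\ge2$ and $a^2v\le1$, then $D_a(P\|Q)\le Capv$.*

*Proof.* Assume $v>0$, and let $Q$ correspond to $s$. The other order is identical with $-c$ in place of $c$. Under $Q$, the censored path is a function of $(G,\xi)$. The same function has law $P$ when $\xi$ is shifted by $c$, and this shift has likelihood ratio $R=\exp(\langle c,\xi\rangle-v/2)$.

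Let $\phi(x)=x^a-1-a(x-1)$, which is convex and nonnegative. Since

$$\mathbb E_Q\,\phi(dP/dQ)=e^{(a-1)D_a(P\|Q)}-1\ge(a-1)D_a(P\|Q),$$

it suffices to bound the left side by $O(a^2pv)$.

Put $\Gamma=1+|\langle c,\xi\rangle|/\sqrt v$, which is one plus the absolute value of a standard Gaussian. Then $|\log R|\le\sqrt v\,\Gamma\le\Gamma/a$. From $\phi(e^x)\le e^{ax}-1-ax\le a^2x^2e^{a|x|}$ and $|e^x-1|\le|x|e^{|x|}$ we get

$$\phi(R)\le a^2v\,\Gamma^2e^\Gamma,\qquad|R-1|\le\sqrt v\,\Gamma e^\Gamma .$$

Let $E$ be the event that the path is not $\bot$. It requires $G>\theta-m-2-\|Z\|$, so $\Pr[E\mid\xi]\le p\,e^{2+\|Z\|}$. By Cauchy–Schwarz and Lemma 3.1(a), there is an absolute constant $C_1$ such that

$$\mathbb E\phi(R)\le C_1a^2v,\quad\mathbb E[\phi(R)\mathbf 1_E]\le C_1a^2pv,\quad\mathbb E[|R-1|\mathbf 1_E]\le C_1p\sqrt v,\quad\Pr[E]\le C_1p .$$

The ratio $dP/dQ$ is the conditional expectation of $R$ given the censored path. If $p\ge1/(2C_1)$, Jensen's inequality and the first bound finish the proof.

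Otherwise, Jensen's inequality and the second bound control the contribution of all outcomes other than $\bot$. The last two bounds give $Q(\bot)\ge1/2$ and $P(\bot)/Q(\bot)=1+x$ with $|x|\le2C_1p\sqrt v\le1/a$. The outcome $\bot$ therefore contributes at most

$$\phi(1+x)\le e^{ax}-1-ax\le a^2x^2\le4C_1^2a^2pv.\qquad\square$$

We now compare the algorithm with an auxiliary release that is allowed to depend on both score sequences, in the manner of [2, Lemma 6.1].

*Proof of Theorem 1.* Let $k'=C_2(k+\log(T/\delta))$ for a large constant $C_2$. If $|\mathcal Y|\le k'$, take $\theta=-\infty$. Otherwise choose $\theta$ in each block, by continuity, so that $\sum_yp_y=k'$. The same thresholds are used for $s$ and $s'$.

We first show that the censored paths almost always determine the output. This is clear if $\theta=-\infty$. Otherwise, call a label *safe* if its path exceeds $\theta$ throughout the block. By Lemma 3.1(a), there is an absolute constant $c_0>0$ with $\Pr[\|Z\|\le c_0]\ge1/2$. Under either score sequence, the labels are therefore safe independently, with probabilities at least

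$$\tfrac12\Pr[G>\theta-m_y+2+c_0]\ge\tfrac14e^{-2-c_0}p_y .$$

For large $C_2$, a Chernoff bound gives at least $k$ safe labels except with probability $\delta/(8T)$. When this holds, the top $k$ labels at every round of the block are uncensored. So, except with probability $\delta/8$, the entire output equals the top $k$ computed from the uncensored paths alone.

Next we bound the divergence of the censored paths, which are independent across labels and blocks. Lemma 3.1(b) gives $v=O(\kappa^2)$ in all but two blocks, and $v=O(\kappa^2\log^5T)$ in those. Put

$$\rho=C_3k'\kappa^2(T/B+\log^5T).$$

For large $C_3$, every $v$ is at most $\rho/k'$. Summing Lemma 3.2 then bounds the joint divergence, in both directions, by $a\rho$ for $2\le a\le\sqrt{k'/\rho}$.

The hypothesis of the theorem gives $\rho\log(2/\delta)\le\epsilon^2/9$. Take $a=1+\sqrt{\log(2/\delta)/\rho}$. Then $a\ge2$ and $a^2\le4\log(2/\delta)/\rho\le k'/\rho$. Since $\rho+2\sqrt{\rho\log(2/\delta)}\le\epsilon$, Lemma 2.1 shows that the two collections of censored paths are $(\epsilon,\delta/2)$-close. Post-processing and Lemma 2.2 complete the proof. $\square$

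## 4 Meta Algorithm for Stateless Continual Observation

We now state the main result.

**Theorem 2.** *Let $M$ be an $\epsilon_0$-DP one-shot algorithm on $\mathcal H$ with finite range $\mathcal Y$. There is a stateless algorithm whose output $y_t$ satisfies*

$$\tfrac12\Pr[M(h_t)=y]\le\Pr[y_t=y]\le2\Pr[M(h_t)=y]$$

*for every stream, round $t$ and outcome $y$. It is $(\epsilon,\delta)$-DP under continual observation whenever*

$$C\big(T\epsilon_0^3\log(2d)+\epsilon_0^2\log^5T\big)\log^2(T/\delta)\le\epsilon^2 .$$

In particular, every utility guarantee of $M$ holds at each round with at most twice the failure probability.

The natural scores are $\log\Pr[M(h_t)=y]$. However, the effect of a fixed event on them may change sign at every round, which violates condition 3 of Definition 3.1. The following lemma repairs this. Its proof combines inf- and sup-convolution, as in Lasry and Lions [14], with Kryštof's argument for inserting a smooth function between a semiconvex and a semiconcave one [13].

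**Lemma 4.1.** *Let $f:\mathcal H\to\mathbb R$ be $\lambda$-Lipschitz for $\|\cdot\|_\infty$, and let $\zeta>0$. There is a $\lambda$-Lipschitz $g:\mathbb R^d\to\mathbb R$ with $|g-f|\le\zeta$ on $\mathcal H$ such that, for all $x\in\mathbb R^d$ and $u,v\in[-1,1]^d$,*

$$|g(x+u+v)-g(x+u)-g(x+v)+g(x)|\le2\lambda^2\log(2d)/\zeta .$$

*Proof.* By scaling, assume $\lambda=1$. Write $\nabla^2_u\varphi(x)=\varphi(x+u)+\varphi(x-u)-2\varphi(x)$. Set $\beta=\zeta/\log(2d)$ and

$$S(x)=\beta\log\sum_{i=1}^d\big(e^{x_i/\beta}+e^{-x_i/\beta}\big).$$

The function $S$ is 1-Lipschitz, with $S(x)\ge\|x\|_\infty$ and $S(0)=\zeta$. Its second derivative in direction $u$ is $1/\beta$ times the variance of a random variable with values in $\{\pm u_i\}$. Hence $\nabla_u^2S\le\|u\|_\infty^2/\beta$. Define

$$f^-(x)=\max_{z\in\mathcal H}\{f(z)-S(x-z)\},\qquad f^+(x)=\min_{z\in\mathcal H}\{f(z)+S(x-z)\}.$$

We have $f^-\le f^+$, because $f(z)-f(z')\le\|z-z'\|_\infty\le S(x-z)+S(x-z')$. On $\mathcal H$, taking $z=x$ gives $f^-\ge f-\zeta$ and $f^+\le f+\zeta$.

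Let $\mathcal C$ be the class of 1-Lipschitz functions $\varphi$ with $\nabla^2_u\varphi(x)\ge-\|u\|_\infty^2/\beta$ for all $x,u$. This class is closed under translation, averaging, adding constants, and pointwise suprema that are finite everywhere. It contains $-S$, and therefore contains $f^-$ and $-f^+$. Put

$$g=\sup\{\varphi\in\mathcal C:\varphi\le f^+\}.$$

Then $g\in\mathcal C$ and $f^-\le g\le f^+$. For fixed $u$, the function

$$\varphi(x)=\tfrac12\big(g(x+u)+g(x-u)-\|u\|_\infty^2/\beta\big)$$

belongs to $\mathcal C$. It is at most $f^+$, since $g\le f^+$ and $-f^+\in\mathcal C$. So $\varphi\le g$ by maximality. Together with $g\in\mathcal C$, this gives $|\nabla^2_ug|\le\|u\|_\infty^2/\beta$.

Finally, the mixed difference in the statement equals $\nabla^2_{(u+v)/2}\,g(z)-\nabla^2_{(u-v)/2}\,g(z)$ at $z=x+(u+v)/2$. Its absolute value is at most $2/\beta$. $\square$

Any $h,h'\in\mathcal H$ can each be reached from their coordinatewise minimum by at most $\|h-h'\|_\infty$ events. So the support of $M(h)$ does not depend on $h$, and we may take it to be $\mathcal Y$. For the same reason, each function $h\mapsto\log\Pr[M(h)=y]$ is $2\epsilon_0$-Lipschitz. Let $g_y$ be its smoothing from Lemma 4.1 with $\zeta=1/5$. These functions are fixed before any data arrives.

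> **Algorithm 2** `StatelessMeta`; run $M$ at round $t$
>
> **Input:** round $t$, histogram $h_t$, seed.
> 1. Let $B$ be the largest power of two that is at most $\min\{T,\,1/(20\epsilon_0\log 2d)\}$, or $B=1$ if that minimum is below 1.
> 2. Return $y_t=\arg\max_y\{g_y(h_t)+N_t(y)\}$.

The next two subsections prove Theorem 2.

### 4.1 Privacy Analysis

Take neighboring streams, so that $h'_t=h_t$ before some round $t_0$ and $h'_t=h_t+\mathbf 1_\omega$ from then on. Let $s_t(y)=g_y(h_t)$, $s'_t(y)=g_y(h'_t)$ and $\kappa=2\epsilon_0$. The hypothesis of the theorem ensures $\kappa\le1$.

Conditions 1 and 2 of Definition 3.1 hold because $g_y$ is $2\epsilon_0$-Lipschitz and $2\epsilon_0(B-1)\le1$. Condition 3 is vacuous if $B=1$. Otherwise, for $t\ne t_0$ the increment $\Delta_t(y)-\Delta_{t-1}(y)$ is zero or a mixed difference of $g_y$ in the directions $\mathbf 1_\omega$ and $\mathbf 1_{\omega_t}$. By Lemma 4.1, its absolute value is at most $40\epsilon_0^2\log(2d)\le\kappa/B$.

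Since $T/B\le2+40T\epsilon_0\log(2d)$, Theorem 1 with $k=1$ gives the privacy claim.

### 4.2 Utility Analysis

Let $\pi$ be the distribution with $\pi_y\propto e^{g_y(h_t)}$. Each $\pi_y$ is within a factor $e^{2/5}$ of $\Pr[M(h_t)=y]$. Conditioning on the Gaussian noise gives

$$\Pr[y_t=y]=\pi_y\,\mathbb E[1/X],\qquad X=\sum_z\pi_ze^{Z_t(z)-Z_t(y)} .$$

By Jensen's inequality, $\mathbb E[1/X]\ge1/\mathbb EX\ge e^{-\nu}$. Also $\log X\ge\sum_z\pi_z(Z_t(z)-Z_t(y))$, and the right side is a centered Gaussian of variance at most $2\nu$. Hence $\mathbb E[1/X]\le e^\nu$. As $e^{2/5+\nu}<2$, Theorem 2 follows. $\square$

**Corollary 4.2.** *Every sensitivity-1 query $f$ has a stateless $(\epsilon,\delta)$-DP algorithm whose error, with probability at least $2/3$, is at all rounds*

$$\tilde O\Big(\min\big\{(T\log(d)/\epsilon^2)^{1/3},\ \sqrt T/\epsilon,\ T\big\}\Big).$$

*Proof.* Independent Gaussian noise gives the second term, and the constant answer $f(0)$ gives the third. For the first we may therefore assume $\epsilon\ge1/T$, so that $1/\epsilon\le(T/\epsilon^2)^{1/3}$.

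Let $M$ sample an integer $y\in[\lfloor\min f\rfloor,\lceil\max f\rceil]$ with probability proportional to $e^{-\epsilon_0|y-f(h)|/2}$. It is $\epsilon_0$-DP and has error $O(\log(T)/\epsilon_0)$ except with probability $1/(6T)$. Theorem 2 permits $1/\epsilon_0=\tilde O((T\log(d)/\epsilon^2)^{1/3})$, and a union bound over rounds finishes the proof. $\square$

## 5 Unrestricted $\ell_0$-sensitivity, Known and Unknown Domain

Counts are linear in the histogram, so top-$k$ selection needs no smoothing. In the unknown domain setting, the algorithm sees only the items with positive count and derives their noise from their labels. It needs an upper bound $d$ on the number of possible labels, which enters only through $\log d$. Set

$$\Lambda=\big(k+\log(T/\delta)\big)\log(1/\delta),\qquad\tau=C\left(\Big(\frac{T\Lambda}{\epsilon^2}\Big)^{1/3}+\frac{\sqrt{\Lambda\log^5T}}{\epsilon}\right),\qquad m_\delta=\tau\log\frac{32dT}{\delta}.$$

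> **Algorithm 3** `StatelessTopK`; return the top $k$ items at round $t$
>
> **Input:** round $t$, histogram $h_t$, seed.
> 1. Let $B$ be the largest power of two that is at most $\min\{T,\tau\}$.
> 2. Set $\hat h_t(u)=h_t(u)+\tau N_t(u)$ for every item $u$ (known domain), or for every $u$ with $h_t(u)>0$ (unknown domain).
> 3. If the domain is unknown, discard the items with $\hat h_t(u)\le m_\delta$.
> 4. Return the $k$ largest remaining noisy counts with their labels, or all of them if fewer remain.

The algorithm evaluates $O(\log T)$ noise variables per item.

**Theorem 3.** *Both versions of* `StatelessTopK` *are $(\epsilon,\delta)$-DP. Let $\alpha=\tau\log(4dT/\gamma)$. With probability at least $1-\gamma$, the following hold at every round.*

1. *Each returned count is within $\alpha$ of the true count.*
2. *Each returned item has count at least the $k$th largest count minus $2\alpha$.*
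3. *If fewer than $k$ items are returned, every omitted item has count at most $m_\delta+\alpha$.*

*Proof.* The known domain version is `TreeGumb`$^k$ with scores $h_t/\tau$. On neighboring streams, the difference of the scores changes at one round only, so the scores are $(1/\tau)$-compatible. Since $T/B\le2+2T/\tau$, Theorem 1 shows that this version is $(\epsilon,\delta/2)$-DP.

By Lemma 3.1(a), except with probability $\delta/8$, no item of count zero ever has noisy count above $m_\delta$. On this event, the unknown domain output equals the known domain output with entries at most $m_\delta$ removed. Lemma 2.2 then gives privacy. This is the usual thresholding argument [2, 12].

Lemma 3.1(a) also shows that all noisy counts are within $\alpha$ of the truth with probability at least $1-\gamma$. The three utility claims follow. $\square$

For constant $\gamma$ and $k\le\epsilon^2T^2$, the error is $\tilde O((kT/\epsilon^2)^{1/3}\log d)$. For larger $k$, the trivial bound $T$ is smaller.

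**Remark.** Suppose each round inserts or deletes one event, with deletions naming the insertion they cancel, as in [11]. The histograms of neighboring streams then differ by a fixed $\mathbf 1_\omega$ on an interval of rounds. Its two endpoints are the exceptions allowed in Definition 3.1, so Theorems 2 and 3 hold unchanged. Being stateless, both algorithms are exactly retroactive.

## 6 Lower Bounds for Unrestricted $\ell_0$-sensitivity

In Sections 6 and 7, $T$ is sufficiently large and $\delta\le1/(100T)$. As in [9], we put private data at the start of the stream and let later events pose queries about it. We then measure the correlation between the answers and the data, as in fingerprinting attacks [1, 8].

In each proof we draw a *null* stream with $\omega_1=\emptyset$ and a *real* stream that differs from it only in $\omega_1$. Both are independent of the seed. We will use the fact that $n$ events can increase the counts by any prescribed integers in $[0,n]$.

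**Lemma 6.1.** *Let $S$ be a function of the outputs of an $(\epsilon,\delta)$-DP algorithm and of the randomness defining the two streams. If $|S|\le N$ and $\mathbb E_{\rm null}S=0$, then*

$$\mathbb E_{\rm real}S\le2\epsilon\sqrt{\mathbb E_{\rm null}S^2}+2\delta N .$$

*Proof.* Condition on the randomness defining the streams, apply DP to the level sets of the positive and negative parts $S^\pm$, and average. This gives $\mathbb E_{\rm real}S^+\le e^\epsilon\mathbb E_{\rm null}S^++\delta N$ and $\mathbb E_{\rm real}S^-\ge e^{-\epsilon}\mathbb E_{\rm null}S^--\delta N$. Subtract, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$ and Cauchy–Schwarz. $\square$

### 6.1 Top-$k$ Selection

In our hard stream, the counts follow reversible random walks with downward drift, relative to a rising baseline. Seen from the current histogram, a high item is likely to be lower both in the past and in the future. A stateless algorithm therefore cannot keep the same high item for long, and each new item it selects leaks information.

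**Theorem 4.** *If $d\ge kT^7$, every stateless $(\epsilon,\delta)$-DP algorithm that is $\alpha$-accurate for top-$k$ has*

$$\alpha=\Omega\big(\min\{(kT/\epsilon^2)^{1/3}\log d,\ T\}\big).$$

*Proof.* Let $D$ be the largest even integer with $4^D\le d/(10k)$ and $D\le T/4$. Then $D\ge\max\{16,2\log_2T\}$. Put

$$r=\Big\lfloor\min\Big\{\frac{(kT/\epsilon^2)^{1/3}}{100},\frac T{4D}\Big\}\Big\rfloor\ge1,\qquad n=Dr,\qquad q=\Big\lfloor\frac T{4r}\Big\rfloor,\qquad\vartheta=4^{-1/r}.$$

We show that $\alpha>n/8$. This suffices, because $n=\Omega(\min\{(kT/\epsilon^2)^{1/3}\log(d/k),T\})$. Indeed, if $k\le T^2$ then $\log(d/k)=\Omega(\log d)$, and otherwise the minimum is $T$. So suppose $\alpha\le n/8$.

*The streams.* Independently for each item $u$, let $L_1(u),\dots,L_q(u)$ be a stationary walk on $\{0,\dots,D-1\}$. It steps up with probability $1/5$ and down with probability $4/5$, staying in place if the step would leave the range. The walk is reversible, with stationary law proportional to $4^{-\ell}$.

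Draw independent $R(u)\in\{0,\dots,r-1\}$ with $\Pr[R(u)=i]\propto\vartheta^i$, and let $X_j(u)=rL_j(u)+R(u)$. Then $\Pr[X_j(u)=x]\propto\vartheta^x$ on $\{0,\dots,n-1\}$.

The null stream has counts $rj+X_j(u)$ at round $t_j=1+n+2rj\le T$. This is feasible because successive increments lie in $[0,2r]$. Draw independent uniform signs $\sigma(u)$, and let the real stream have $\omega_1=\{u:\sigma(u)=1\}$.

Let $A_j$ be the set returned at round $t_j$. Let $\psi$ be 0 up to $n/2$, be 1 from $3n/4$ on, and be linear in between. Define

$$S=\sum_{j=1}^q\sum_{u\in A_j}\sigma(u)\,\psi(X_j(u)).$$

*The real mean.* Fix $j$ and let $z=X_j+\mathbf 1_{\omega_1}$. By statelessness, $z$ and the seed determine $A_j$. If $1\le z(u)\le n-1$, Bayes' rule gives $\Pr[\sigma(u)=1\mid z]=1/(1+\vartheta)$. Therefore

$$\mathbb E[\sigma(u)\psi(X_j(u))\mid z]=\frac{\psi(z(u)-1)-\vartheta\psi(z(u))}{1+\vartheta}\ge\frac{(1-\vartheta)\psi(z(u))-4/n}{1+\vartheta}.$$

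The final bound also holds for $z(u)=0$ and $z(u)=n$, where the conditional expectation is 0 and 1 respectively.

The expected number of items with $L_j(u)=D-1$ is at least $3d\,4^{-D}\ge30k$. By a Chernoff bound, there are at least $k$ of them with probability at least $0.97$, and each has $z(u)\ge n-r\ge7n/8$. By accuracy, with probability at least $0.6$ the set $A_j$ consists of $k$ items with $\psi(z(u))=1$. Using $1-\vartheta\ge3/(4r)$ and $4/n\le1/(4r)$, we obtain

$$\mathbb E_{\rm real}S\ge\frac{kq\,(0.45-0.25)}{2r}=\frac{kq}{10r}.$$

*The null variance.* On the null stream the signs are independent of everything else. Hence $\mathbb E_{\rm null}S=0$ and

$$\mathbb E_{\rm null}S^2\le\sum_{i,j}\mathbb E\,\big|\{u\in A_i\cap A_j:L_i(u),L_j(u)\ge D/2\}\big|\le2\sum_{i,j}\mathbb E\,\big|\{u\in A_i:L_j(u)\ge L_i(u)\ge D/2\}\big|.$$

Condition on $X_i$ and the seed, which determine $A_i$ and $L_i$. By reversibility, $L_j(u)$ is distributed as the walk run for $|i-j|$ steps from $L_i(u)$, whether $j$ is before or after $i$.

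One step of the walk satisfies $\mathbb E[2^{L'}\mid L]\le\frac452^L+\frac25$. After $m$ steps from $\ell$, the expectation of $2^L$ is thus at most $(4/5)^m2^\ell+2$. If $\ell\ge D/2\ge\log_2T$, Markov's inequality shows that the walk ends at or above $\ell$ with probability at most $(4/5)^m+2/T$. Hence

$$\mathbb E_{\rm null}S^2\le2k\sum_{i,j}\big((4/5)^{|i-j|}+2/T\big)\le22kq .$$

Lemma 6.1 now gives $kq/(10r)\le10\epsilon\sqrt{kq}+2\delta kq$, so $r\ge\sqrt{kq}/(200\epsilon)$. Since $q\ge T/(8r)$, we get $r^3\ge kT/(320000\,\epsilon^2)$. This contradicts the choice of $r$. $\square$

### 6.2 The Maximum Count

With state, the error for a sensitivity-1 query does not depend on $d$ [9]. We now show that the dependence on $d$ in Corollary 4.2, and hence in Theorem 2, is necessary even for $f(h)=\max_uh(u)$.

**Theorem 5.** *If $d\ge T^7$, every stateless $(\epsilon,\delta)$-DP algorithm that is $\alpha$-accurate for the maximum count has*

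$$\alpha=\Omega\Big(\min\Big\{\Big(\frac{T\log d}{\epsilon^2\log T}\Big)^{1/3},\ \frac{\sqrt T}\epsilon,\ T\Big\}\Big).$$

*Proof.* Let $K=200T^3$ and $D_*=\lfloor\log_K(d/2)\rfloor-1$. Then $D_*\ge1$ and $D_*=\Omega(\log d/\log T)$. Put

$$n_0=\tfrac1{200}\min\{(TD_*/\epsilon^2)^{1/3},\sqrt T/\epsilon,T\},\quad D=\min\{D_*,\lfloor n_0\rfloor\},\quad r=\lfloor n_0/D\rfloor,$$

and let $n=Dr$ and $q=\lfloor T/(8r)\rfloor$. Then $n_0/2\le n\le n_0$ and $r\le\max\{1,n_0/D_*\}$, so

$$n^2r\le T/(200\epsilon)^2.\tag{1}$$

Suppose $\alpha<(n-1)/2$. We will contradict (1).

*A family of histograms.* For $j\in[q]$, let $b_j=2rj$ and $t_j=n+2+4rj\le T$. We use levels $\ell=0,\dots,D$ of sizes $d_\ell=K^{D+1-\ell}$, which sum to at most $d$. For a height vector $a=(a_0,\dots,a_D)\in\{0,\dots,n\}^{D+1}$, define a random histogram $H_j(a)$ as follows.

- Draw independent $U_\ell$, uniform on $\{1,\dots,d_\ell/2\}$.
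- In level $\ell$, give $U_\ell$ items the count $b_j+a_\ell+1$ and the others the count $b_j+a_\ell$.
- Give all remaining items count zero, and permute the labels uniformly.

All counts are at most $t_j$, so these histograms can occur at round $t_j$. Let $Y_j$ indicate that the answer at round $t_j$ exceeds $b_j+(n+1)/2$. By statelessness, we may define $p_j(a)$ as the probability that $Y_j=1$ when the histogram is $H_j(a)$.

*A hybrid argument.* Consider the height vectors $a_\ell=\min\{x,\ell r\}$ for $x=0,\dots,n$. Move from $x$ to $x+1$ in two steps, first raising the odd levels that change and then the even ones. Adjacent heights always differ by at most $r$.

Accuracy gives $p_j\le1/3$ at the start of these $2n$ steps and $p_j\ge2/3$ at the end. So some step, from $a$ to $a+\mathbf 1_J$, satisfies

$$\sum_{j=1}^q\big(p_j(a+\mathbf 1_J)-p_j(a)\big)\ge\frac q{6n}.\tag{2}$$

Here $J\subseteq\{1,\dots,D\}$ contains no two consecutive levels.

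*The streams.* For each $\ell\in J$, pool the items of levels $\ell-1$ and $\ell$, and fix disjoint subsets $V_{\ell,1},\dots,V_{\ell,q}$ of the pool, each of size $d_\ell$. At round $t_j$, level $\ell$ is $V_{\ell,j}$ and level $\ell-1$ is the rest of the pool. The other levels keep the same items throughout.

At round $t_j$, the null stream gives these levels the counts of $H_j(a)$. In each level $\ell-1$ with $\ell\in J$, the $U_{\ell-1}$ items with an extra unit are chosen outside all the sets $V_{\ell,i}$. This is possible since $qd_\ell\le d_{\ell-1}/2$. From $t_j$ to $t_{j+1}$, each count changes by an amount within $r+1$ of $2r$. That amount lies in $[0,4r]$, so the stream exists.

Draw independent uniform signs $\sigma_1,\dots,\sigma_q$. In the real stream, $\omega_1$ is the union of the sets $V_{\ell,j}$ with $\ell\in J$ and $\sigma_j=1$. Apply one uniform permutation of the labels to both streams.

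*The correlation.* Fix $\sigma$ and consider the real histogram at round $t_j$. The event $\omega_1$ raises all levels in $J$ by one if $\sigma_j=1$, and leaves them unchanged otherwise. Its only other effect is to increase $U_{\ell-1}$, for each $\ell\in J$, by a fixed number that is at most $qd_\ell$.

Each such shift changes the law of $U_{\ell-1}$ by at most $2q/K$ in total variation. The real histogram is therefore within distance $2qD/K\le1/(100T)$ of $H_j(a+\mathbf 1_J)$ if $\sigma_j=1$, and of $H_j(a)$ if $\sigma_j=-1$.

Let $S=\sum_j\sigma_jY_j$. Then $\mathbb E_{\rm null}S=0$ and $\mathbb E_{\rm null}S^2\le q$. By (2) and Lemma 6.1,

$$\frac q{12n}-\frac q{100T}\le\mathbb E_{\rm real}S\le2\epsilon\sqrt q+2\delta q .$$

Thus $n\ge\sqrt q/(40\epsilon)$. Since $q\ge T/(16r)$, we get $n^2r\ge T/(160\epsilon)^2$, contradicting (1). $\square$

## 7 Lower Bound for Restricted $\ell_0$-sensitivity

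Theorem 2 requires $M$ to be private for arbitrary events. It is natural to ask whether, on streams with one item per event, privacy for single items would be enough. We show that it is not: for some queries, independent noise at every round is essentially optimal. The proof imitates deletions by filling used registers, in the spirit of write-once memory [18].

**Theorem 6.** *There is a query over at most $T^2$ items, with sensitivity 1 for adding a single item, such that the following holds. Every stateless algorithm that is $(\epsilon,\delta)$-DP and $\alpha$-accurate on streams with $|\omega_t|\le1$ has*

$$\alpha=\Omega\Big(\min\Big\{\frac1\epsilon\sqrt{\frac T{\log T}},\ \frac T{\log T}\Big\}\Big).$$

*Proof.* Let $q=\lfloor T/(4\log_2T)\rfloor$, and let $m=2^b$ be the largest power of two strictly below $\min\{\sqrt q/(24\epsilon),q\}$. We show that $\alpha\ge m/2$. Suppose otherwise.

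*The query.* Let $V$ be the smallest space $\mathbb F_2^n$ with more than $m+q$ elements. Fix $m+q$ nonzero vectors of $V$, called *registers*. A *name* is a string $j\in\{0,1\}^b$. There are two kinds of items, at most $T^2$ in total:

- a *cell* $(a,\ell,c)$ for each register $a$, position $\ell\in[b]$ and bit $c$;
- a *key* $(j,x)$ for each name $j$ and each $x\in V$.

Name $j$ *owns* register $a$ if the cells of $a$ with positive count are exactly $(a,\ell,j_\ell)$ for $\ell\in[b]$. A register with all $2b$ cells present is *full*, and nobody owns it.

Let $f_j=\langle x,a\rangle\in\{0,1\}$ if exactly one key $(j,x)$ of $j$ is present and $j$ owns exactly one register $a$. Otherwise let $f_j=0$. The query is the integer sum $f=\sum_jf_j$.

Adding a key affects one name. Adding a cell can create or remove an owner of its register, but not both, since an owned register has exactly $b$ cells present. So $f$ has sensitivity 1.

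*A family of histograms.* For $i\in[q]$ and $w\in\{0,\dots,m\}$, define a random $0/1$ histogram $H_i(w)$. It has $i-1$ full registers and one owned register per name, all at uniformly random distinct positions. A uniformly random set of $w$ names has $f_j=1$, and the other names have $f_j=0$. Each name has one key, uniform subject to this constraint.

This histogram contains $t_i=m(b+1)+2b(i-1)$ items, so it can occur at round $t_i$. Let $Y_i$ indicate that the answer at round $t_i$ exceeds $m/2$, and let $p_i(w)$ be the probability that $Y_i=1$ on $H_i(w)$. Accuracy gives $p_i(m)-p_i(0)\ge1/3$.

*The streams.* Choose a uniform target name $j$, a uniform $w\in\{0,\dots,m-1\}$, and a uniform set of $w$ other names. Choose uniformly random distinct registers: $a_1,\dots,a_q$ for the target, and one for each other name.

In round 1, the real stream inserts the key $(j,x)$, with $x$ uniform in $V$. Both streams then spend $(m-1)(b+1)$ rounds inserting the cells and keys of the other names. These keys are uniform subject to exactly the chosen $w$ names having value 1. Then, for $i=1,\dots,q$, both streams spend $b$ rounds writing $j$ into register $a_i$ and $b$ rounds making $a_i$ full. The $i$th writing ends at round $t_i$, and the total length is at most $q(3b+1)\le T$.

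*The correlation.* Let $c_i=\langle x,a_i\rangle$, $\sigma_i=2c_i-1$ and $S=\sum_i\sigma_iY_i$. The $a_i$ are distinct and nonzero, so given all choices other than $x$, the signs $\sigma_i$ are uniform and pairwise independent. Hence $\mathbb E_{\rm null}S=0$ and $\mathbb E_{\rm null}S^2\le q$.

Now condition only on $w$ and $c_i$. The names with value 1 at round $t_i$ form a uniform set of size $w+c_i$. The register positions are uniform and independent of that set, and the keys are uniform subject to their constraints. So the real histogram has exactly the law of $H_i(w+c_i)$, and

$$\mathbb E_{\rm real}[\sigma_iY_i]=\frac1{2m}\sum_{w=0}^{m-1}\big(p_i(w+1)-p_i(w)\big)\ge\frac1{6m}.$$

Lemma 6.1 gives $q/(6m)\le2\epsilon\sqrt q+2\delta q$. Therefore $m\ge\sqrt q/(24\epsilon)$, contradicting the choice of $m$. $\square$

## 8 Conclusion

We have determined, for large domains and up to factors polylogarithmic in $T/\delta$, the error of continual selection and the worst-case error for sensitivity-1 queries when an algorithm has only the current histogram, a clock and a seed. For arbitrary events, shared noise can replace a stored answer at the cost of a factor $(\log d)^{1/3}$ in the error. For queries controlled only by single-item sensitivity, the loss can be a factor of $T^{1/6}$.

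Several questions remain. Theorem 2 is information-theoretic, and we do not know for which one-shot algorithms the smoothing can be computed efficiently. Its proof uses pure DP, and an analogue for approximate or concentrated DP is open. It would also be useful to know whether our algorithms remain private when events are chosen in response to earlier answers.
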